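# THE PRICE OF A DIGIT: TIME AND ENERGY IN PHYSICAL CANCELLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under relative sensing noise of level $\sigma$, a controller that cancels its own inputs can learn a command to any fixed power of $\sigma$. The number of packets needed for each power is known. We determine the number of time steps. For a fully actuated plant with $n$ states and $T$ learning steps, the minimum-energy zeroing command over two or more steps has minimax exponent $T/(n+1)+O(1)$. Zeroing alone is almost $n+1$ times faster: with enough energy, the deployment residual has exponent $T-\Theta(\sqrt{T\log T})$. Constant energy suffices for stable plants. For one-step commands on unstable plants, an energy budget $E$ gives exponent $T-\Theta(\sqrt{T\log T}+T/\log E)$. All lower bounds allow randomized policies with feedback after every reading.

## 1 INTRODUCTION

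A reading with relative noise $\sigma$ reveals about one digit of the state in base $1/\sigma$. Anonymous (2026) showed that control actions can stack these digits. Inputs that nearly cancel leave a small residual, and reading that residual improves the next cancellation. With $K$ packets from sensor to actuator and a final upload, the minimax error of a future command has order $\sigma^{K+1}$.

That law assumes enough time. For a fully actuated plant, its construction spends $2n+1$ steps on each digit, while its converse excludes only rates above one digit per step. After $T$ steps, the best exponent is therefore known to lie between $T/(2n+1)-O(1)$ and $T$.

We ask how many steps a digit costs when packets are free. The answer depends on whether the command must have minimum energy or need only reach its target. The first objective costs $n+1$ steps per digit. The second costs one step per digit, plus an overhead for keeping the experiment insensitive to the poorly known dynamics. We determine the order of this overhead and show that instability increases it when energy is limited.

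We begin with a scalar plant, then state the matrix results and outline the converses. The appendices contain complete proofs.

## 2 THE SIMPLEST CASE: ONE STATE, TWO UNKNOWNS

Let $x_{t+1}=ax_t+bu_t$ and $x_0=1$, with readings $Y_t=x_t+\sigma|x_t|Z_t$. The input that zeros the state in one step is $c=-a/b$. Collect the learning inputs in the polynomial $P_t(y)=\sum_{s<t}u_sy^s$. Then

$$x_t=ba^{t-1}\{P_t(1/a)-c\}.$$

### 2.1 Corrections sharpen one equation at a time

Given a coarse model, each feedback correction shrinks the state by a factor of order $\sigma$. After $r$ corrections, the equation $P_t(1/a)=c$ holds to $r$ digits. This is one equation in two unknowns. A pulse followed by $r$ more corrections gives a second equation. Both unknowns are thus available to about $T/2$ digits.

### 2.2 Flat inputs remove the second unknown

If $P_t$ were constant near $1/a$, the first equation would determine $c$ by itself. Suppose we learn only $\mu$ digits of $a$. A *burst* of $j$ open-loop inputs can reset the first $j$ Taylor coefficients of $P_t$ at the estimate of $1/a$. This reduces the sensitivity of earlier inputs to the drift error by a factor $\sigma^{j\mu}$.

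Now run $k$ rounds of $\mu$ corrections. Every round adds inputs that spoil the flatness. The effect on the $j$th Taylor coefficient becomes visible $j$ rounds later, so that coefficient must be reset about $k/j$ times. The bursts take about $k\log k$ steps in total, and learning the drift takes $\mu$. Since $k\mu\approx T$, these costs balance at $\sqrt{T\log T}$. Theorem 1 shows that no policy does better.

## 3 SYSTEMS, POLICIES AND LOSSES

The pair $(A,B)$ belongs to a known compact class $\Theta$ of pairs of invertible $n\times n$ matrices. The class has nonempty interior, $n\ge1$, and $x_0\ne0$ is known. We use the radial model of Anonymous (2026) without noise floors:

$$x_{t+1}=Ax_t+Bu_t,\qquad Y_t=x_t+\sigma\|x_t\|Z_t,\qquad Z_t\overset{\rm iid}{\sim}\mathcal N(0,I).$$

**Information and energy.** Learning lasts $T$ transitions and supplies $N=T-1$ readings $Y_1,\dots,Y_N$. A policy chooses $u_t$ from $Y_1,\dots,Y_t$ and a random seed, and it may depend on $\sigma$. It satisfies $\sum_t\|u_t\|^2\le E$ on every record. After learning, it reports an $H$-step word $\widehat U$ for a new run from $x_0$.

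**Two losses.** Put $\mathcal C_H=[A^{H-1}B,\dots,B]$. The minimum-energy zeroing word is $U_H^*=-\mathcal C_H^\dagger A^Hx_0$. For fixed $1\le p<\infty$, define

$$Q_H=\inf\sup_\Theta\|\widehat U-U_H^*\|_{L^p},\qquad X_H=\inf\sup_\Theta\|A^Hx_0+\mathcal C_H\widehat U\|_{L^p},$$

where the infima range over policies and reports. We call these the *command error* and the *deployment residual*. For $H=1$ they agree up to constants.

**Exponents.** A bound on $e(Q_H)$ means that every limit point of $\log Q_H/\log\sigma$ satisfies that bound, as $\sigma\to0$ with $T$ and $E$ fixed. The same convention applies to $e(X_H)$. Larger exponents mean smaller errors.

## 4 THE TIME HIERARCHY

**Theorem 1 (Steps per digit).** *Fix $\Theta,x_0,H,p$. There are positive constants $c_0,C_0,T_0$ and $E_0\ge2$ such that the following hold for every $T\ge T_0$ and every finite $E\ge E_0$.*

*(a) If $H\ge2$, then*
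$$\frac{T}{n+1}-3\ \le\ e(Q_H)\ \le\ \frac{T-1}{n+1}.$$

*(b) For $H\ge1$,*
$$T-C_0\sqrt{T\log T}-\frac{C_0T}{\log E}\ \le\ e(X_H)\ \le\ T-c_0\sqrt{T\log T}.$$
*If every $A$ in the class has spectral radius below one, the term $C_0T/\log E$ can be omitted.*

*(c) If $H=1$ and $A$ has spectral radius above one for some interior pair, then*
$$e(X_1)\le T-\frac{c_0T}{\log E}.$$

**Reading Theorem 1.** With enough energy, $U_1^*$ is learned at nearly one digit per step. Allowing one more deployment step and asking for minimum energy divides this rate by $n+1$. The deployment residual suffers no such loss. The word attaining (b) still converges to $U_H^*$, with exponent at least a constant times $\sqrt{T\log T}$. Its error lies almost entirely in directions that leave the endpoint unchanged.

Parts (b) and (c) together give the joint law for time and energy.

**Corollary 2 (The cost of instability).** *Uniformly in $T\ge T_0$ and $E\ge E_0$,*
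$$T-e(Q_1)\asymp\begin{cases}\sqrt{T\log T},&\text{if every plant is stable},\\[2pt] \sqrt{T\log T}+T/\log E,&\text{if an interior plant is unstable}.\end{cases}$$
*In the second case, the stable order is attained exactly when $\log E\gtrsim\sqrt{T/\log T}$.*

## 5 LOWER BOUNDS FOR IMMEDIATE FEEDBACK

We leave only one mode of the plant unknown and replace each reading by a floating-point value of that mode. A policy then becomes a decision tree that gains at most one digit per step (Appendix B).

**Minimum energy requires the whole mode.** A mode has $n+1$ parameters: its eigenvalue and its input row. The optimality condition for $U_H^*$ involves the transposed dynamics and depends on all of them. They must share the $N$ available digits. For a complex mode and $H=2$, the command reveals only some real parts. We show that a tree cannot learn these without also learning the imaginary parts (Appendix C).

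**Zeroing requires repeated flattening.** Suppose a policy loses only $D$ digits. It then knows the eigenvalue to about $D$ digits at most, so its input polynomial must be flat at that scale. A new digit cannot be predicted before it is read, so it must be flattened afterward. This forces bursts of every dyadic length up to about $T/D$, and bursts yield almost no information. Summing over the lengths gives $D\gtrsim(T/D)\log(T/D)$ (Appendix D).

## 6 RELATED WORK AND DISCUSSION

**Physical cancellation.** Anonymous (2026) is the closest work. The model, input coordinates, coarse correction and packet law are theirs. Their paired input is the shortest case of the pulse and correction sequence in Lemma 3. Our faster schedule in (a) uses about $n+1$ packets per digit, where theirs uses one. Refining a residual through feedback goes back to Schalkwijk & Kailath (1966). Wagenmaker et al. (2021) study task-directed experiments under additive noise.

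**Insensitive inputs.** Repeated zeros at estimated poles are the basis of robust input shaping (Singer & Seering, 1990; Singh & Vadali, 1993). Polynomial approximation plays a related role in ensemble control (Li & Qi, 2014). Our bursts use this device while the value to be held constant is still being learned. The Blaschke-factor argument for (c) is of the kind used for feedback limitations by Freudenberg & Looze (1985).

**Online computation and transposes.** The burst schedule follows the binary merging of Bentley & Saxe (1980). The sum over scales in the converse is modeled on the information-transfer method of Pătraşcu & Demaine (2006), which Clifford & Jalsenius (2011) applied to online multiplication. Halikias et al. (2026) show that forward matrix products can fail to determine a least-squares solution, an obstruction similar in spirit to (a).

**Scope.** The results take $\sigma\to0$ before $T$ grows, and the constants multiplying powers of $\sigma$ depend on $T$. We claim no advantage at a given noise level. We do not treat noise floors or underactuation, and we do not determine the constant in front of $\sqrt{T\log T}$.

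## A THE ATTAINING POLICIES

### A.1 Coordinates, prefix and corrections

Put $\nu=\sigma\log(1/\sigma)$ and work on the event $\max_t\|Z_t\|\le\log(1/\sigma)$. Bounds $O(\cdot)$ are uniform on this event and on $\Theta$, and may depend on $T,E$. For polynomials they refer to coefficients.

Replace any undefined or over-budget input by zero. Replace the report by zero if it is undefined or its norm exceeds $1+\max_\Theta\|U_H^*\|$. Both losses are then bounded, and the event fails with probability smaller than every power of $\sigma$. An error $O(\nu^e)$ on the event therefore gives exponent at least $e$.

Let $z_t=B^{-1}x_t$, $M=B^{-1}AB$, $W=M^{-1}$ and $c=-Mz_0$. Identify a word $(u_s)$ with the vector polynomial $P(y)=\sum y^su_s$, and write $P(W)=\sum W^su_s$. For a scalar polynomial $\chi$, we have $(\chi P)(W)=\chi(W)P(W)$. If $P_t$ holds the inputs before clock $t$, then

$$z_t=M^{t-1}\{P_t(W)-c\}.\tag{1}$$

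In particular, $U_H^*(W)=c$, and a report has residual $BM^{H-1}\{\widehat U(W)-c\}$. The word $U_H^*$ is a smooth function of $(M,c)$.

**Prefix.** Apply $\alpha_1e_1,0,\alpha_2e_2,0,\dots,\alpha_ne_n,0$, where $\alpha_0=1$ and the ratios $\alpha_j/\alpha_{j-1}$ are large constants depending on $\Theta,x_0$. Each $z_{2j-1}/\alpha_j$ is then close to $e_j$. Hence the $2n$ vectors $(x_t,u_t)$, $t<2n$, form a basis, with uniform conditioning by compactness. Solving $Y_{t+1}=\bar AY_t+\bar Bu_t$, with $Y_0=x_0$, gives a fit with error $O(\nu)$.

**Correction.** Put $\bar M=\bar B^{-1}\bar A\bar B$ and $\widehat z_t=\bar B^{-1}Y_t=z_t+O(\nu\|z_t\|)$. A correction is the input $u_t=-\bar M\widehat z_t$. It satisfies

$$u_t=O(\|z_t\|),\qquad z_{t+1}=O(\nu\|z_t\|).$$

### A.2 The full task at $n+1$ steps per digit

**Lemma 3.** *Let $\mu\ge2$ be an integer. Suppose the prefix is complete and the current state is $O(\nu)$. Then $(n+1)\mu-1$ further inputs, each $O(\nu)$, yield estimates $\widehat M,\widehat c$ with error $O(\nu^\mu)$.*

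*Proof.* Apply $\mu-1$ corrections, reaching a clock $t_0$ with $z_{t_0}=O(\nu^\mu)$. For each $j=1,\dots,n$, apply $\nu e_j$ followed by $\mu-1$ corrections. If the $j$th pulse occurs at clock $t$, then $u_{t+i}=O(\nu^i)$ for $1\le i<\mu$, and both $z_t$ and $z_{t+\mu}$ are $O(\nu^\mu)$. Unrolling the dynamics gives

$$\nu Me_j=-u_{t+1}-\sum_{i=2}^{\mu-1}M^{1-i}u_{t+i}+M^{2-\mu}z_{t+\mu}-M^2z_t.$$

Define $\nu\Psi(X)e_j$ by the right side, with $X$ in place of $M$ and $\widehat z$ in place of $z$. Then $\Psi(M)=M+O(\nu^\mu)$. Every power of $X$ multiplies a vector of size $O(\nu^2)$, so $\Psi$ has Lipschitz constant $O(\nu)$ near $M$. Thus $\mu$ iterations from $\bar M$ give $\widehat M=M+O(\nu^\mu)$. By Eq. (1), $\widehat c=P_{t_0}(\widehat M^{-1})$ has the same accuracy. □

Run the prefix, one correction, and Lemma 3 with $\mu=\lfloor(T-2n-1)/(n+1)\rfloor$. The last reading occurs by clock $N$. For small $\sigma$, the energy is bounded independently of $T$. Since $\mu\ge T/(n+1)-3$, the plug-in word proves the left inequality in Theorem 1(a).

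### A.3 Bursts on a binary schedule

Let $\chi$ be the characteristic polynomial of a matrix $W+O(\nu^r)$, with $r\ge1$. Cayley–Hamilton gives $\chi(W)=O(\nu^r)$. Also $\chi(0)$ is bounded away from zero, so $y$ has an inverse of size $O(1)$ modulo each fixed power of $\chi$.

A *burst of order $j$* for a vector polynomial $R$, at clock $t$, is the unique word $V$ of length $nj$ such that $\chi^j$ divides $R+y^tV$. Both $V$ and the quotient have size $O(\|R\|)$.

**Proposition 4.** *Fix integers $k\ge1$, $\mu\ge2$ and $w\ge0$, and put*
$$G=2n+H+w+nk+2nk(1+\log_2k).$$
*If $T\ge(k+n)\mu+G$ and the budget permits the inputs below, the report has residual $O(\nu^{k\mu})$ and command error $O(\nu^\mu)$. All inputs outside the prefix and the first burst are $O(\nu)$.*

*Proof.* **First burst.** Run the prefix, and let $\bar U=U_H^*+O(\nu)$ be the minimum-energy word of the fit. Apply $H+w$ zero inputs. Then play a burst of order $k$ for $P_{2n}-\bar U$, using the characteristic polynomial $\bar\chi$ of $\bar M^{-1}$. Afterward $P_t=\bar U+\bar\chi^kS$ with $S=O(1)$. By Eq. (1), the state is $O(\nu)$.

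**Moderate identification.** Apply Lemma 3. Let $\widehat U_1=U_H^*+O(\nu^\mu)$ be the plug-in word. All later bursts use the characteristic polynomial $\chi$ of $\widehat W=\widehat M^{-1}$, for which $\chi(W)=O(\nu^\mu)$. The new inputs, $\chi-\bar\chi$ and $\widehat U_1-\bar U$ are all $O(\nu)$. Hence

$$P_t=\widehat U_1+\chi^kS+R_0,\qquad R_0=O(\nu).$$

**Invariant.** Let $\mathcal D(j)$ partition the integer interval $[0,j)$ according to the binary expansion of $j$, with longer intervals first. At the start of round $j=1,\dots,k-1$, we maintain

$$P_t=\widehat U_j+\chi^kS+\sum_{I\in\mathcal D(j-1)}R_I+R_{j-1},\qquad \widehat U_j(W)=c+O(\nu^{j\mu}).\tag{2}$$

The policy knows all these polynomials. Each $R_i$ is $O(\nu^{\max\{1,i\mu\}})$. For $I=[i,i+\ell)$, the polynomial $R_I$ obeys the same bound and is divisible by $\chi^{2\ell}$. The invariant holds for $j=1$.

**One round.** Let $\ell$ be the largest power of two dividing $j$. Let $R$ be the sum of $R_{j-1}$ and those $R_I$ in Eq. (2) with $I\subset[j-\ell,j-1)$. Play a burst $V$ of order $2\ell$ for $R$, and set $R_{[j-\ell,j)}=R+y^tV$. This polynomial has the required size and divisibility. At the new clock,

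$$P_t=\widehat U_j+\chi^kS+\sum_{I\in\mathcal D(j)}R_I.$$

Every $[i,i+\ell')\in\mathcal D(j)$ satisfies $i+2\ell'\ge j+1$, and $k\ge j+1$. Therefore

$$P_t(W)=\widehat U_j(W)+O(\nu^{(j+1)\mu}),\qquad z_t=O(\nu^{j\mu}).$$

Apply $\mu$ corrections. Their polynomial $J=P_{t+\mu}-P_t$ is $O(\nu^{j\mu})$, and they leave a state of size $O(\nu^{(j+1)\mu})$. Equation (1) gives

$$c=\widehat U_j(W)+J(W)+O(\nu^{(j+1)\mu})=\widehat U_j(W)+J(\widehat W)+O(\nu^{(j+1)\mu}).$$

Treat the vector $J(\widehat W)$ as a constant polynomial. Setting $\widehat U_{j+1}=\widehat U_j+J(\widehat W)$ and $R_j=J-J(\widehat W)$ restores Eq. (2).

**Report and time.** The report $\widehat U_k$ has both stated accuracies. Each power of two contributes at most $k$ to the sum of $\ell$ over all rounds. The later bursts therefore take at most $2nk(1+\log_2k)$ steps, and the whole policy takes at most $(k+n)\mu+G-1\le N$. □

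### A.4 Energy and the choice of parameters

Choose $q\ne1$ larger than every spectral radius in $\Theta$, with $q<1$ in the stable case. For small $\sigma$, the roots of the characteristic polynomial $\psi$ of $\bar M$ lie inside $|\zeta|=q$ by a fixed margin.

The first burst starts at $t=2n+H+w$. Put $R=P_{2n}-\bar U$ and $f(\lambda)=\lambda^{t+nk-1}R(1/\lambda)$. Reversing coefficients shows that $-\lambda^{nk-1}V(1/\lambda)$ is the remainder of $f$ modulo $\psi^k$. By Hermite's formula, this remainder equals

$$\frac1{2\pi i}\oint_{|\zeta|=q}\frac{f(\zeta)}{\zeta-\lambda}\left(1-\frac{\psi(\lambda)^k}{\psi(\zeta)^k}\right)d\zeta.$$

On $|\lambda|=1$ its norm is at most $C_1^kq^w$, with $C_1>1$ independent of $T,E,k,w$. By Parseval's identity, the total energy is at most

$$E_{\rm prefix}+C_1^{2k}q^{2w}+o(1).$$

In general, take $w=0$ and
$$k=\min\left\{\left\lceil\sqrt{T/\log T}\right\rceil,\ \left\lfloor\frac{\log E}{4\log C_1}\right\rfloor\right\}.$$
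In the stable case, take $k=\lceil\sqrt{T/\log T}\rceil$ and $w=\lceil k\log C_1/\log(1/q)\rceil$. Both choices meet the budget when $E_0$ is large enough.

With $\mu=\lfloor(T-G)/(k+n)\rfloor$,
$$T-k\mu\le G+k+nT/k\le C\{k\log(2k)+T/k\},$$
where $C$ is independent of $T,E$. This proves the achievability statements in Theorem 1(b).

## B REDUCTION TO A FLOATING-POINT TREE

### B.1 One unknown mode

Choose an interior pair $(A_*,B_*)$ such that $A_*$ has simple spectrum and $x_0$ has a nonzero component in every mode. Such pairs are dense in the interior. Fix an eigenvalue $\lambda_*$. Let $\mathbb F=\mathbb R$ if it is real and $\mathbb F=\mathbb C$ otherwise, and put $d=\dim_{\mathbb R}\mathbb F$. For $\mathbb F=\mathbb R$, a disc means an interval.

There are fixed real-linear coordinates $x=(x',\xi)\in\mathbb R^{n-d}\times\mathbb F$ in which this plant reads

$$x'_{t+1}=A'x'_t+B'u_t,\qquad \xi_{t+1}=\lambda\xi_t+b\cdot u_t,\qquad\xi_0=1,$$

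with $(\lambda,b)=(\lambda_*,b_*)$. The product $b\cdot u$ is bilinear. We vary only $\theta=(\lambda,b)\in\mathbb F^{n+1}$, in a small neighborhood that stays within $\Theta$. Then $x'_t$ is a known function of the inputs, and

$$\xi_t=\lambda^t+\sum_{s<t}\lambda^{t-1-s}\,b\cdot u_s.\tag{3}$$

### B.2 Simulating the readings

Put $\eta=\sigma/\log(1/\sigma)$. If $2^j\le|\xi|<2^{j+1}$, let $[\xi]$ be a nearest point of $\eta2^j\mathbb Z^d$, and put $[0]=0$. Given $\kappa_t\in\mathbb F$ with $|\kappa_t-1|\le1/2$, define the *answer* $q_t=[\kappa_t\xi_t]/\kappa_t$. It satisfies $|q_t-\xi_t|\le\eta|\xi_t|$.

A *tree* fixes the $\kappa_t$, chooses each $u_t$ deterministically from $q_1,\dots,q_t$ within the energy budget, and reports a word. A *leaf* is a string of $N$ answers. Call $\theta$ *regular* if, for all $1\le t\le N$:

1. $|\xi_t|\ge\eta^{N^2}$;
2. moving $\xi_t$ by at most $\eta|\xi_t|/\log(1/\eta)$ leaves $q_t$ unchanged.

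**Lemma 5.** *Fix a prior bounded by the product of Lebesgue measure in $\lambda$ and a finite measure in $b$. Suppose one of the two minimax risks satisfies $\limsup\log(\mathrm{risk})/\log\sigma>e$. Along a sequence $\sigma\to0$, there are trees for which, with prior probability $1-o(1)$, $\theta$ is regular and that loss is at most $\eta^e$. Regular parameters reach at most $\eta^{-dN-o(1)}$ leaves.*

*Proof.* By Markov's inequality, there are policies along such a sequence whose loss is at most $\eta^e$ with probability $1-o(1)$, uniformly in $\theta$. Draw the $\kappa_t$ independently and uniformly from their disc. Feed the policy the readings $\widetilde x_t+\sigma\|\widetilde x_t\|Z_t$, where $\widetilde x_t=(x'_t,q_t)$.

Since $\|\widetilde x_t-x_t\|=O(\eta\|x_t\|)$, the true and simulated readings have conditional total variation distance $O(\eta/\sigma)$ at every common history. Their complete records therefore differ by $o(1)$. Once the seed, the $Z_t$ and the $\kappa_t$ are fixed, the simulated policy is a tree.

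The energy bound gives $|\xi_t|=O(1)$. Under condition 1, each answer takes $O(\eta^{-d}\log(1/\eta))$ values. This gives the leaf count.

At most $\eta^{-d(N-1)-o(1)}$ strings can precede a first failure of condition 1. For each string and each $b$, Eq. (3) is monic in $\lambda$ of degree at most $N$. Failure puts $\lambda$ within $\eta^N$ of a root, so its total probability is at most $\eta^{d-o(1)}$.

Finally, $\kappa_t$ is independent of $\xi_t$. Condition 2 fails only when $\kappa_t\xi_t$ falls near a rounding boundary, which has probability $O(1/\log(1/\eta))$. Averaging over the auxiliary randomness gives the required tree. □

## C THE CONVERSE FOR MINIMUM-ENERGY COMMANDS

Let $H\ge2$. The entries of $U_H^*$ are $u_t=B^\top(A^\top)^{H-1-t}\varrho$, where $\varrho=-(\mathcal C_H\mathcal C_H^\top)^{-1}A^Hx_0\ne0$. Choose the mode in Appendix B so that, at the nominal plant, $\langle\varrho,(0,\xi)\rangle=\operatorname{Re}(\beta\xi)$ with $\beta\ne0$. Such a mode exists because the modes span $\mathbb R^n$.

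### C.1 The command detects every line

**Lemma 6.** *The derivative of $\theta\mapsto U_H^*$ at $(\lambda_*,b_*)$ vanishes identically on no $\mathbb F$-line.*

*Proof.* Drop the stars, and suppose the derivative vanishes on every $\mathbb F$-multiple of $(\dot\lambda,\dot b)$. Differentiating $BM=AB$ gives

$$\dot Mu=B^{-1}(0,v\cdot u),\qquad v=\dot\lambda b+(\lambda I-M^\top)\dot b.$$

Since $u_{H-2}=M^\top u_{H-1}$, we have $\dot M^\top u_{H-1}=0$. As $u_{H-1}=B^\top\varrho$, this says $\operatorname{Re}(\beta v)=0$. The same holds for every $\mathbb F$-multiple of $v$, so $v=0$.

Now $M^\top b=\lambda b$, so $(\lambda I-M^\top)^2\dot b=0$. The eigenvalue is simple, so $\dot b=\alpha b$ for a scalar $\alpha$, and $\dot\lambda=0$. Differentiating $\xi_H=0$ in Eq. (3) gives $\alpha\lambda^H=0$. Hence $\dot b=0$. □

Take the uniform prior on a small product of discs around $(\lambda_*,b_*)$. For a fixed report, call $\theta$ *accurate* if its command error is at most $\eta^e$. Lemma 6 has the following consequence.

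**Disc estimate.** Suppose $\theta(\zeta)$ is an $\mathbb F$-analytic curve in the prior's support, defined on a disc of radius $R$. Suppose its derivative is $v+o(\|v\|)$ throughout, with $v\ne0$. Then the accurate fraction of the disc is

$$O\bigl(\eta^e/(R\|v\|)\bigr).\tag{4}$$

Indeed, Lemma 6 and compactness of the unit sphere give a direction in the disc along which a unit linear functional of $U_H^*$ increases at rate at least a constant times $\|v\|$. This holds throughout the disc if the support was chosen small enough. Integrating over chords in that direction gives Eq. (4).

### C.2 Each leaf covers a small volume

Suppose an exponent above $e>0$ is attained along a sequence, and apply Lemma 5. Fix $0<\varepsilon<e/3$. Call $\theta$ *good* if it is regular, accurate for its own leaf, and farther than $\eta^\varepsilon$ from the boundary of the support. Good points have probability $1-o(1)$.

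Fix a leaf reached by a good point. Its *cell* is the set of parameters in the support that reach it. Using this leaf's inputs in Eq. (3), define

$$f_t=\frac{\xi_t-q_t}{\eta|q_t|}\quad(1\le t\le N),\qquad f_{N+j}=b_j-b_{*,j}\quad(1\le j\le n).$$

These polynomials are affine in $b$ and have modulus at most two on the cell. By regularity and induction on $t$, a move from a good point stays in the cell if it changes $\lambda$ and every $f_t$ by at most $\eta^\varepsilon$.

For a set $I$ of $n$ indices, let $\Delta_I(\lambda)=\det(\partial f_I/\partial b)$. Let $I(\lambda)$ maximize $|\Delta_I(\lambda)|$. The maximum is at least one, because of the last $n$ indices.

We use the following covering argument twice. Suppose certain good points on a curve are centers of discs of a common radius that lie in the cell and have accurate fraction $O(\eta^\varepsilon)$. A maximal separated set of centers gives a cover with bounded overlap. These points thus occupy an $O(\eta^\varepsilon)$ fraction of the cell's intersection with the curve. Integrating over curves and summing over the disjoint cells shows that discarding them costs probability $O(\eta^\varepsilon)$.

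**Input directions.** Fix $\lambda$ and use $f_I$, with $I=I(\lambda)$, as coordinates for $b$. By Cramer's rule, every $f_t$ has slope at most one along each coordinate line. So a disc of radius $\eta^\varepsilon$ on such a line, centered at a good point, stays in the cell.

If $\|\partial b/\partial f_i\|>\eta^{e-2\varepsilon}$ for some $i\in I$, Eq. (4) lets us discard these points. Hadamard's inequality shows that all remaining good points satisfy

$$|\Delta_{I(\lambda)}(\lambda)|^{-1}\le\eta^{n(e-2\varepsilon)}.\tag{5}$$

**The eigenvalue direction.** Fix $I$ with $\Delta_I\not\equiv0$, and fix $F\in\mathbb F^n$. The equations $f_I=F$ define a rational curve $b(\lambda)$. In the coordinates $(\lambda,F)$, Lebesgue measure has density $|\Delta_I(\lambda)|^{-d}$.

Consider the rational functions $\Delta_I$, $f_t(\lambda,b(\lambda))-3$ and $db_j/d\lambda$, omitting any that vanish identically. Let $\mathcal Z_{I,F}$ be the set of their complex zeros and poles. It has $O(1)$ elements.

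Suppose a good point on the curve has $\lambda$ farther than $\eta^{e-3\varepsilon}$ from $\mathcal Z_{I,F}$. On the disc of radius $\eta^{e-\varepsilon}$ around $\lambda$, each of these functions changes by a factor $1+O(\eta^{2\varepsilon})$. The curve therefore stays in the cell, and both the density and the tangent $(1,db/d\lambda)$ are nearly constant. The tangent has norm at least one, so Eq. (4) lets us discard these points too.

**Counting.** Every remaining point has $|F_i|\le2$, has $\lambda$ within $\eta^{e-3\varepsilon}$ of $\mathcal Z_{I,F}$, and satisfies Eq. (5), with $I=I(\lambda)$. These points have volume $O(\eta^{d(n+1)(e-3\varepsilon)})$ in each leaf. Their total probability is $1-o(1)$, so the leaf count gives $(n+1)(e-3\varepsilon)\le N$. Letting $\varepsilon\to0$ completes Theorem 1(a). □

## D THE CONVERSE FOR DEPLOYMENT

Use any mode from Appendix B. Let $(y,\gamma)$ be uniform on a product of small discs around $(1/\lambda_*,-\lambda_*)$, and set $\lambda=1/y$ and $b=-b_*/(y\gamma)$. This prior meets the hypothesis of Lemma 5. Write

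$$v_s=b_*\cdot u_s,\qquad p_t(\zeta)=\sum_{s<t}v_s\zeta^s,\qquad \phi(\zeta)=b_*\cdot\widehat U(\zeta).$$

Equation (3) becomes $\xi_t=\lambda^t\{1-p_t(y)/\gamma\}$. The deployed mode ends at $\lambda^H\{1-\phi(y)/\gamma\}$.

Suppose $\limsup\log X_H/\log\sigma>N-D$ for an integer $1\le D<N$, and put $\mu=D+1$. Lemma 5 supplies trees for which, with probability $1-o(1)$, the parameter is regular and

$$|\phi(y)-\gamma|=O(\eta^{N-D}).\tag{6}$$

### D.1 Flatness and unpredictability

**Lemma 7 (Flatness).** *Put $F_t=p_t-\phi$. With probability $1-o(1)$, for all $1\le t\le N$ and all $j\ge0$,*
$$|F_t^{(j)}(y)|=O\bigl(\eta^{-j\mu}|F_t(y)|\bigr).$$

*Proof.* A leaf determines every $F_t$, and there is nothing to prove if $F_t\equiv0$. For a fixed leaf, consider the pairs $(y,\gamma)$ that satisfy Eq. (6) and have $y$ within $\eta^\mu$ of a complex root of a nonzero $F_t$. They have measure $O(\eta^{d(N-D+\mu)})=O(\eta^{d(N+1)})$. The sum over leaves is $o(1)$. For all other pairs, factor $F_t$ and differentiate. □

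Let $\rho_0=0$ and $\rho_t=\max\{\rho_{t-1},\,1+\log_\eta|p_t(y)-\gamma|\}$. This records the finest resolution of the first $t$ answers.

**Lemma 8 (Unpredictability).** *Fix $\varepsilon>0$ and $1\le t\le N+1$. Let $\widetilde\gamma$ be any measurable function of $y,q_1,\dots,q_{t-1}$. With probability $1-o(1)$,*
$$|\widetilde\gamma-\gamma|\ge\eta^{\rho_{t-1}+\varepsilon}.$$

*Proof.* Fix $y$ and $\rho\ge0$. Cover the range of $\gamma$ by $O(\eta^{-d\rho})$ discs of radius $\eta^\rho$. In one disc, consider the values of $\gamma$ with $\rho_{t-1}\le\rho$. Given the answers before a clock $s<t$, the state $\xi_s$ varies by $O(\eta^\rho)$. Its modulus is at least a constant times $\eta^{\rho-1}$, so the rounding mesh is at least a constant times $\eta^\rho$. Only $O(1)$ next answers are possible.

The event $\rho_{t-1}\le\rho$ therefore allows $O(\eta^{-d\rho})$ values of $\widetilde\gamma$. Its intersection with $|\widetilde\gamma-\gamma|\le\eta^{\rho+\varepsilon/2}$ has probability $O(\eta^{d\varepsilon/2})$. Regularity bounds $\rho_{t-1}$ by $N^2+2$. A union bound over finitely many $\rho\in(\varepsilon/2)\mathbb Z$ finishes the proof. □

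**The predictors.** For $S\subset\{H,\dots,N\}$, let $\pi_S$ be the polynomial of degree less than $H+|S|$ that equals one on $\{0,\dots,H-1\}$ and zero on $S$. The operator $\mathcal L_S=\pi_S(\zeta\,d/d\zeta)$ sends $\zeta^s$ to $\pi_S(s)\zeta^s$. It fixes $\phi$ and removes the inputs indexed by $S$.

Apply Lemma 8 to every $p_t(y)$ and $(\mathcal L_Sp_t)(y)$, and to $\phi(y)$ at $t=N+1$. The number of predictors does not depend on $\sigma$.

### D.2 Passing to exact orders

Let $\varepsilon\to0$ slowly enough that these events still have probability $1-o(1)$. For each $\sigma$, choose a regular pair $(y,\gamma)$ that satisfies them all, together with Lemma 7 and Eq. (6). The first input is fixed by the tree. So we may also require

$$|v_0-\gamma|\ge\delta,\tag{7}$$

where $2\delta$ is the radius of the $\gamma$-disc, since this event has probability at least $1/2$.

Pass to a subsequence on which $y$, $\gamma$ and all $v_s$ converge, and on which $\operatorname{ord}X=\lim\log_\eta|X|\in[-\infty,\infty]$ exists for each of the finitely many quantities below. Put

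$$a_t=\operatorname{ord}(p_t(y)-\gamma),\qquad r_0=0,\qquad r_t=\max\{r_{t-1},a_t+1\}.$$

The energy bound, Lemma 8 and Eq. (6) give

$$0\le a_t\le r_{t-1},\qquad r_N\ge N-D,\qquad \operatorname{ord}\{(\mathcal L_Sp_t)(y)-\gamma\}\le r_{t-1}.\tag{8}$$

Each increment of $r_t$ lies in $[0,1]$, so $t-D\le r_t\le t$.

Call a clock $t\in\{1,\dots,N\}$ *productive* if $r_t-r_{t-1}\ge1/2$. Clock one is productive, and at most $2D$ clocks are not. At a productive clock, $a_t=r_t-1\ge t-\mu$. Lemma 7 and Eq. (6) then give

$$\operatorname{ord}F_t^{(j)}(y)\ge t-(j+1)\mu\qquad(t\text{ productive}).\tag{9}$$

If $i$ and $i+h$ are consecutive productive clocks, call $[i,i+h)$ a *group*. It is *long* if $h\ge2$. A long group contains $h-1$ unproductive clocks. Hence

$$h<2\mu,\qquad\sum_{\text{long groups}}h\le4D.\tag{10}$$

### D.3 Large inputs are needed in every window

**Lemma 9.** *(i) If $s$ belongs to the group $[i,i+h)$, then $\operatorname{ord}v_s\ge i-h\mu$.*

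*(ii) Suppose $H\le t<t'\le N$ and $t'$ is productive. Put $S=\{s\in[t,t'):\operatorname{ord}v_s\le r_{t-1}\}$. Then at least $(t'-t)/\mu-H-2$ elements of $S$ lie in long groups.*

*Proof.* (i) The polynomial $\zeta^{-i}(F_{i+h}-F_i)$ has degree less than $h$ and coefficients $v_i,\dots,v_{i+h-1}$. By Eq. (9), its derivatives at $y$ of orders $0,\dots,h-1$ all have order at least $i-h\mu$. Taylor's formula gives the same bound for its coefficients.

(ii) Apply $\mathcal L_S$ to $F_{t'}$ and rearrange:

$$(\mathcal L_Sp_t)(y)-\gamma=(\mathcal L_SF_{t'})(y)+\{\phi(y)-\gamma\}-\sum_{s\in[t,t')\setminus S}\pi_S(s)v_sy^s.$$

The left side has order at most $r_{t-1}$ by Eq. (8). The last sum has strictly larger order. By Eqs. (6) and (9), the other two terms have order at least $t'-(H+|S|)\mu$. Therefore

$$t'-(H+|S|)\mu\le r_{t-1}<t,$$

and $|S|\ge(t'-t)/\mu-H$.

Every element of $S$ belongs to a group. If $\{s\}$ is a group of length one, then $a_{s+1}>a_s=r_s-1$. Since $v_sy^s=p_{s+1}(y)-p_s(y)$, we get $\operatorname{ord}v_s=r_s-1$. Membership in $S$ then requires $r_s\le r_{t-1}+1$. At most two productive clocks $s\ge t$ satisfy this. □

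### D.4 Summing over scales

Assume $N\ge4H$, and let $k$ be a power of two with $2H+4\le k\le N/(8\mu)$. There are at least $N/2$ clocks $t\in[H,N-2k\mu]$. For each, choose a productive $t'\in[t+k\mu,t+(k+2)\mu)$. One exists because $2\mu>2D$.

Let $S_t$ be the corresponding set from Lemma 9. At least $k/2$ of its elements lie in long groups, so

$$\sum_{\text{long groups meeting }S_t}\min\{h,k\}\ge k/2.\tag{11}$$

Suppose $[i,i+h)$ meets $S_t$. Then $i-2k\mu<t<i+h$. Lemma 9(i) also gives $i-h\mu\le r_{t-1}<t$. Since $h<2\mu$, a given group meets $S_t$ for at most $4\mu\min\{h,k\}$ values of $t$. Summing Eq. (11) over $t$ yields

$$\sum_{\text{long groups}}\frac{\min\{h,k\}^2}{k}\ge\frac N{16\mu}.$$

Now sum over the permitted powers of two. There are at least $\log_2\{N/(96H\mu)\}$ of them. A group of length $h$ contributes at most

$$\sum_{k\le h}k+\sum_{k>h}\frac{h^2}{k}\le4h.$$

Equation (10) therefore gives

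$$256\,\mu^2\ge N\log_2\frac N{96H\mu}.$$

If $\mu\le\sqrt{N\log N}$ and $N$ is large, the logarithm is at least $\frac14\log N$. Thus in all cases

$$D+1\ge\frac1{32}\sqrt{N\log N}.$$

No smaller $D$ can satisfy our initial supposition. This completes Theorem 1(b). □

### D.5 An unstable mode limits flatness

Let $H=1$. Choose the nominal pair near the unstable interior plant, with $|\lambda_*|>1$. Shrink the prior so that $|y|\le q<1$ for a fixed $q$. Here $\phi$ is a constant, and $\phi-\gamma\to0$.

At the last clock $t$ where $r_t$ increases, $a_t=r_N-1\ge N-\mu$. Lemma 7 and Eq. (6) show that $F_t^{(j)}(y)\to0$ whenever $j<N/\mu-1$. The limit polynomial $F$ therefore has a zero of multiplicity $m\ge N/\mu-1$ at $y_\infty=\lim y$.

By Eq. (7), $|F(0)|\ge\delta$. The energy budget bounds the Euclidean norm of the coefficients of $F$ by $C\sqrt E$, with $C$ independent of $T,E$.

Divide $F$ by $\{(\zeta-y_\infty)/(1-\overline{y_\infty}\zeta)\}^m$. The quotient is analytic on the unit disc and has the same $L^2$ norm on the unit circle. Evaluating it at zero gives

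$$\delta\le|F(0)|\le q^m\,C\sqrt E.$$

Hence $N/\mu\le m+1\le C'\log E$, that is, $D+1\ge N/(C'\log E)$. This proves Theorem 1(c) when $T/\log E$ exceeds a sufficiently large constant. In the remaining range, (c) follows from (b) after decreasing $c_0$. □
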